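\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Faster certification of the $\infty\to2$ norm\\ via implicit multiplicative weights}
\author{Claude}
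\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\infty\to2$ norm of a data representation governs how much of a certified $\ell_2$ radius
survives as an $\ell_\infty$ radius. Awasthi, Jain, Rawat and Vijayaraghavan bound this norm through
the semidefinite relaxation of Quadratic Programming. For any symmetric $n\times n$ matrix with
nonnegative diagonal, they solve the relaxation within a factor $1+\delta$ in $O(n\log n/\delta^3)$
iterations.

We give a randomized algorithm with the same primal and dual guarantee that takes $\tO(1/\delta)$
iterations in general, and $\tO(1/\sqrt\delta)$ iterations for positive semidefinite (PSD) matrices.
On a dense matrix an iteration costs $n^{2+o(1)}/\sqrt\delta$, about as much as one run of the Lanczos
method. The total time is $n^{2+o(1)}/\delta^{3/2}$ in general, for $\delta\ge n^{-0.32}$, and
$n^{2+o(1)}/\delta$ for PSD matrices, for $\delta\ge n^{-0.64}$. For PSD matrices, which cover the
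$\infty\to2$ norm and Max-Cut, the parallel depth is $\tO(1/\delta)$.

The algorithm takes implicit multiplicative weights steps on a Gaussian sketch of a matrix barrier.
Such a step overfits its sketch. We use Stein's identity to show that a small, explicit inflation of
the weights compensates for this.
\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized smoothing certifies that a classifier is robust to $\ell_2$ perturbations. In general,
passing to $\ell_\infty$ perturbations shrinks the certified radius by $\sqrt n$. Awasthi, Jain, Rawat
and Vijayaraghavan~\cite{AJRV20} observed that if the classifier first applies a projection $\Pi$, the
loss is only $\norm{\Pi}_{\infty\to2}=\max_{\norm{x}_\infty\le1}\norm{\Pi x}_2$. Using this requires an
upper bound on the norm. Its square is an instance of Quadratic Programming, which asks for
$\max_{\norm{x}_\infty\le1}x^\top Mx$, where $M$ is symmetric and $M_{ii}\ge0$ for all $i$. Upper bounds
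come from the semidefinite program (SDP) and its dual,
\begin{equation}\label{eq:sdp}
\SDP(M)=\max\{\ip{M,X}: X\succeq0,\ X_{ii}\le1\ \forall i\}
=\min\{\one^\top y:\diag(y)\succeq M,\ y\ge0\}.
\end{equation}

The main theorem of \cite{AJRV20} finds feasible $X$ and $y$ whose values are within a factor
$1+\delta$. It uses $O(n\log n/\delta^3)$ eigenvector computations. Each is charged $\tO(m/\delta)$ time,
where $m$ is the number of nonzero entries of $M$. Throughout, $\tO$ hides powers of $\log(n/\delta)$.

Two features make the problem hard to speed up. The first is that the error is relative. For
$M=I-\one\one^\top$ the optimum is $n$, while $\sum_{ij}|M_{ij}|=n^2-n$. Solvers with additive error
$\delta\sum_{ij}|M_{ij}|$, such as~\cite{LP20}, therefore do not give the same guarantee. The second is
that projections learned from data are dense. A dense matrix can be multiplied by a whole block of
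vectors in essentially the time needed for one vector. The cost is then determined by the number of
\emph{sequential} passes over $M$, and this is the quantity we reduce.

\paragraph{Our Contributions.} Table~\ref{tbl:compare} summarizes the results.

\medskip\noindent\emph{Fewer iterations for every matrix:}
We obtain the guarantee of \cite{AJRV20} with $\tO(1/\delta)$ iterations, each making $\tO(1/\sqrt\delta)$
passes over $M$. No assumption is made on the negative eigenvalues of $M$. The time on dense matrices
is $n^{2+o(1)}/\delta^{3/2}$.

\medskip\noindent\emph{A square-root rate for the $\infty\to2$ norm:}
The same algorithm needs only $\tO(1/\sqrt\delta)$ iterations when $\SDP(-M)=O(\SDP(M))$. This holds for
PSD matrices and for the bipartite Grothendieck problem. The dense time drops to $n^{2+o(1)}/\delta$.

\medskip\noindent\emph{Low depth:}
For PSD matrices, the algorithm consists of $\tO(1/\delta)$ products of $M$ with blocks of
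$\tO(1/\sqrt\delta)$ vectors, together with row-wise operations.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Matrices & Error & Time for dense $M$\\
\midrule
\cite{AHK05} & $M_{ii}\ge0$ & relative & $\tO(n^{3.5}/\delta^{2.5})$\\
\cite{AJRV20} & $M_{ii}\ge0$ & relative & $\tO(n^{3}/\delta^{4})$\\
\cite{LP20} & symmetric & additive, $\delta\sum|M_{ij}|$ & $\tO(n^{2}/\delta^{3.5})$\\
\cite{Zhao22} & $M\succ0$ & relative & $\tO(1/\delta)$ full matrix exponentials\\
\midrule
Theorem~\ref{thm:main} & $M_{ii}\ge0$ & relative & $n^{2+o(1)}/\delta^{1.5}$ for $\delta\ge n^{-0.32}$\\
Theorem~\ref{thm:main} & $M\succeq0$ & relative & $n^{2+o(1)}/\delta$ for $\delta\ge n^{-0.64}$\\
\bottomrule
\end{tabular}
\caption{Approximate solvers for \eqref{eq:sdp}. Section~\ref{sec:related} discusses further work.}
\label{tbl:compare}
\end{table}

\section{Methods for Certifying the $\infty\to2$ Norm}\label{sec:methods}

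Let $n\ge2$ and $\delta\in(0,1/2]$. We delete zero rows and columns, so that $m\ge n$, and scale $M$ so
that $\max_{ij}|M_{ij}|=1$. Write $\OPT=\SDP(M)$. The test vectors $e_i$ and $e_i\pm e_j$ give $\OPT\ge1$,
and the dual solution $n\one$ gives $\OPT\le n^2$. Define
\[
\kappa=1+\frac{\SDP(-M)}{\SDP(M)},\qquad \tau=\min\Big\{\frac1\delta,\ \sqrt{\frac\kappa\delta}\Big\}.
\]
We have $\kappa=1$ if $M\succeq0$, and $\kappa=2$ if
$M=\left(\begin{smallmatrix}0&P\\P^\top&0\end{smallmatrix}\right)$. The algorithm is not given $\kappa$.
Its parameters are
\begin{equation}\label{eq:params}
\eps=\frac{\delta}{10^7q^2},\qquad N=\frac n\eps,\qquad \Theta=22q^2,
\end{equation}
where $q$ is the least positive odd integer for which $2^q\ge N^{10}$. Thus $q=O(\log(n/\delta))$ and
$2^q\le4N^{10}$. The letters $B,C,W,Y,Z$ denote the diagonal matrices of the vectors $b,c,w,y,z$.
Arithmetic on reals, square roots, exponentials and random samples have unit cost.

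\paragraph{Description of the algorithm}
Algorithm~\ref{alg:refine} starts from a feasible dual vector $b$ and tries to improve it. In each
iteration it proposes a vector close to $b-c+z$ and adds the proposal to a running sum $y$. The vector
$z$ holds multiplicative weights for the $n$ diagonal constraints. The vector $c$ limits how far a
proposal may fall below $b$. The vector $w$ records a margin by which $y$ is feasible.

\begin{algorithm}[H]
\caption{Refining a dual solution}\label{alg:refine}
\begin{algorithmic}[1]
\Function{Refine}{dual vector $b$, number of iterations $T$}
\State $k\gets64T$, \ $c\gets\eps b$, \ $z\gets c$, \ $w\gets4qc$, \ $y\gets2w$.
\For{$t=1,\dots,T$}
  \For{each $i$ with $z_i<e^{-10q}c_i$} \Comment{reset}
    \State $w_i\gets w_i+4qc_i$; \ $y_i\gets y_i+8qc_i$; \ $c_i\gets2c_i$; \ $z_i\gets c_i$.
  \EndFor
  \State Let $S=Y-(t-1)M$ and $A=S+q(B-C-M)$.
  \State Draw $G\in\R^{n\times k}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries. Let $V=(WS^{-1})^{(q-1)/2}W^{1/2}G$.
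  \State Compute an approximate minimizer $U_t$, over $U\in\R^{n\times k}$ with rows $u_i$, of
  \begin{equation}\label{eq:inner}
  \ip{U,AU}-2\ip{V,U}+q\textstyle\sum_i z_i\exp(\norm{u_i}^2-1).
  \end{equation}
  \State For all $i$: \ $x_i\gets(U_tU_t^\top)_{ii}$; \ $z_i\gets z_ie^{x_i-1}$; \ $\tilde z_i\gets z_i(1+2x_i/k)$.
  \State $w\gets w+\eps(b+\tilde z)$; \ $y\gets y+(b-c+\tilde z)+\eps b+2\eps(b+\tilde z)$.
\EndFor
\State \Return $y'=y/T+\one/N$ and $\bar X=\frac1T\sum_tU_tU_t^\top$ (in factored form).
\EndFunction
\end{algorithmic}
\end{algorithm}

The update is implicit: the minimizer of \eqref{eq:inner} solves $(A+qZ)U=V$ with the \emph{new}
weights $z$. This allows a step size of one without any bound on the width. It also makes the new
weights depend on the sketch $G$, so they look better on the sketch than they really are. The factor
$1+2x_i/k$ corrects this bias.

The limit $c$ keeps \eqref{eq:inner} convex. When a weight $z_i$ collapses, coordinate $i$ has been
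pressing against its limit, and the reset doubles that limit. We will see that the collapse pays for
the doubling. As a result the error of \textsc{Refine} is proportional to $\norm{b-y^*}_1/T$, where
$y^*$ is a dual optimum. It therefore helps to restart from the improved vector, as
Algorithm~\ref{alg:main} does.

\begin{algorithm}[H]
\caption{Certification for Quadratic Programming}\label{alg:main}
\begin{algorithmic}[1]
\Function{Certify}{$M$, $\delta$}
\State $b\gets n\one$.
\For{$T=16\Theta,32\Theta,64\Theta,\dots$, as long as $T\le1/(64\eps)$}
  \For{$j=1,\dots,q^2$}
    \State $(y',\bar X)\gets\textsc{Refine}(b,T)$. If $\one^\top y'<\one^\top b$, set $b\gets y'$.
    \State Let $X$ be whichever of $\bar X/(1+\Theta/T)$ and $\big(\bar X_{ih}/\sqrt{\bar X_{ii}\bar X_{hh}}\big)_{i,h}$ has larger value.
    \State If $\one^\top b\le(1+\delta)\ip{M,X}$, \Return $(X,b)$.
  \EndFor
\EndFor
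\EndFunction
\end{algorithmic}
\end{algorithm}

Let $\omega$ be the exponent of matrix multiplication. Let $\alpha\le1$ be any constant such that an
$\ell\times\ell$ matrix can be multiplied by an $\ell\times\lceil\ell^\alpha\rceil$ matrix in time
$\ell^{2+o(1)}$. By \cite{VXXZ24}, $\omega<2.372$ and one may take $\alpha=0.32$. A \emph{pass} of width
$k$ consists of $n$ steps. Each step reads one random row of $MF$ and changes the same row of $F$,
where $F$ has $O(k)$ columns.

\begin{theorem}\label{thm:main}
Let $M$ be symmetric with nonnegative diagonal. With probability at least $1-1/n$,
Algorithm~\ref{alg:main} stops after $O(\tau\log^4(n/\delta))$ iterations of \textsc{Refine} in total,
and returns a feasible $X$ and a feasible $b$ for \eqref{eq:sdp} with
\[
\ip{M,X}\le\SDP(M)\le\one^\top b\le(1+\delta)\ip{M,X}.
\]
The matrix $X$ is given by an explicit factor with $\tO(\tau^2)$ columns. The algorithm has the
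following implementations.
\begin{enumerate}
\item[(a)] It makes $\tO(\tau/\sqrt\delta)$ passes of width $\tO(\tau)$, each taking $\tO(m\tau)$ time.
\item[(b)] If $\tau\le n$, it runs in time
$n^{2+o(1)}\cdot\frac{\tau}{\sqrt\delta}\cdot\min\{1+\tau/n^\alpha,\ \tau^{\omega-2}\}$.
This is at most $n^{2+o(1)}/\delta^{3/2}$ if $\delta\ge n^{-\alpha}$, and $n^{2+o(1)}/\delta$ if
$\kappa=O(1)$ and $\delta\ge n^{-2\alpha}$.
\item[(c)] If $M\succeq0$, it uses the scaled matrix $M$ only through $\tO(1/\delta)$ products with blocks
of $\tO(1/\sqrt\delta)$ vectors. It has depth $\tO(1/\delta)$ and work $\tO(m/\delta^{3/2})$.
\end{enumerate}
\end{theorem}

(The proof is in Appendices~\ref{app:basic}--\ref{app:solver}.)
Recent preprints give $\omega\le9/4$ and larger values of $\alpha$~\cite{Ope26}, and
\cite[Fact 2.1]{SZ26} records $\alpha=1/2$. With that value the bound $n^{2+o(1)}/\delta$ holds for all
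$\delta\ge1/n$. Our proof does not depend on these preprints.

The algorithm is Monte Carlo, so feasibility of $b$ holds with high probability. If certainty is
needed, it can be checked separately by one factorization of $B-M$.

\section{Certified $\ell_\infty$ Robustness for Dense Representations}

A representation of rank $r$ is usually stored as an $r\times n$ matrix, and the algorithm can work with
this factor directly.

\begin{corollary}
Let $P\in\R^{r\times n}$ have no zero column, and let $r\le n$ and $\delta\ge r^{-2\alpha}$. In time
$\tO(nr^{1+o(1)}/\delta)$ one can find a vector $b$ that, with probability at least $1-1/n$, satisfies
$B\succeq P^\top P$ and
\[
\norm{P}_{\infty\to2}^2\le\one^\top b\le(1+\delta)\tfrac\pi2\norm{P}_{\infty\to2}^2 .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(c) to $M=P^\top P$, whose largest entry is the largest squared column norm
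of $P$. A block product with $M$ splits into $O(n/r)$ products of an $r\times r$ matrix with an
$r\times\tO(r^\alpha)$ matrix. Finally, for $M\succeq0$, Nesterov's theorem~\cite{Nes98} states that
$\SDP(M)$ is at most $\pi/2$ times $\max_{\norm x_\infty\le1}x^\top Mx$.
\end{proof}

If $P$ has orthonormal rows and $\Pi=P^\top P$, then $\norm{\Pi}_{\infty\to2}=\norm{P}_{\infty\to2}$. By
\cite{AJRV20}, a certified $\ell_2$ radius $\rho$ for a classifier $f(\Pi x)$ then gives the $\ell_\infty$
radius $\rho/\sqrt{\one^\top b}$.

\section{Related Work}\label{sec:related}

\emph{Solvers for diagonal constraints.}
Multiplicative weights were applied to the Max-Cut SDP by Klein and Lu~\cite{KL96}, and to Quadratic
Programming by Arora, Hazan and Kale~\cite{AHK05}. The theorem of \cite{AJRV20} continues this line.
Matrix multiplicative weights~\cite{AK07} led to nearly linear time, and Lee and
Padmanabhan~\cite{LP20} obtained $\tO(m/\delta^{3.5})$ for additive error $\delta\sum_{ij}|M_{ij}|$. For
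graph Laplacians this is a relative error. Brand\~ao, Kueng and Fran\c{c}a~\cite{BKF22} study additive
error $\delta n\norm{M}$, and Carmon et al.~\cite{CDST19} sketch the matrix weights with a single vector.
For $M\succ0$, Zhao~\cite{Zhao22} reaches relative error $\delta$ in $O(\log n/\delta)$ iterations, each
computing full matrix functions. Interior point methods take $\tO(n^{\omega+1/2})$ time for
\eqref{eq:sdp} (see \cite[Table 1]{LP20}, and \cite{SZ26} for recent progress on general SDPs). They
remain preferable for very small $\delta$.

\emph{Positive SDPs.}
Width-independent solvers for packing and covering SDPs apply when $M\succeq0$. Allen-Zhu, Lee and
Orecchia~\cite{ALO16} prove a bound of $\tO(\delta^{-3})$ iterations. A bound of $\tO(\delta^{-2})$ is
announced there and stated in~\cite{JLL20}. Each of their iterations sketches a matrix exponential. For
\eqref{eq:sdp} with $M\succeq0$, we need $\tO(\delta^{-1/2})$ iterations.

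\emph{Techniques that we borrow.}
Our barrier is the trace-power variant, used in \cite{ALO15,LS15}, of the barrier of Batson, Spielman
and Srivastava~\cite{BSS12}. The Lieb--Thirring inequality was brought to this setting in~\cite{ALO15}.
Implicit multiplicative updates go back to the exponential method of multipliers (see~\cite{TB93}).
Measuring overfitting by Gaussian integration by parts is Stein's idea~\cite{Ste81}. The quantity
$\SDP(M)+\SDP(-M)$ appears in the analysis of low-rank solutions by Mei et al.~\cite{MMMO17}, and
restarting under a growth condition is classical (see~\cite{RdA20}). The inner solver is accelerated
coordinate descent~\cite{LS13,LLX15}. We have not seen elsewhere the sketched implicit step with its
correction (Lemma~\ref{lem:stein}), or the resets that give an error proportional to
$\norm{b-y^*}_1$ (Theorem~\ref{thm:refine}).

\section{Conclusion}

The Quadratic Programming SDP can be solved to relative error $\delta$ with $\tO(\delta^{-3/2})$
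sequential passes over the matrix, and $\tO(\delta^{-1})$ passes suffice to certify the $\infty\to2$ norm.
We do not prove that either exponent is optimal. In particular, we do not know whether
$\tO(\delta^{-1/2})$ block products, the number used for a single eigenvalue, suffice for PSD matrices.
Our constants and logarithmic factors are large, and we have not tested the method experimentally.

\begin{thebibliography}{MMMO17}\small
\bibitem[AHK05]{AHK05} S. Arora, E. Hazan, S. Kale. Fast algorithms for approximate semidefinite programming using the multiplicative weights update method. FOCS, 2005.
\bibitem[AJRV20]{AJRV20} P. Awasthi, H. Jain, A. S. Rawat, A. Vijayaraghavan. Adversarial robustness via robust low rank representations. arXiv:2007.06555, 2020.
\bibitem[AK07]{AK07} S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
\bibitem[ALO15]{ALO15} Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
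\bibitem[ALO16]{ALO16} Z. Allen-Zhu, Y. T. Lee, L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA, 2016. arXiv:1507.02259.
\bibitem[BKF22]{BKF22} F. Brand\~ao, R. Kueng, D. Stilck Fran\c{c}a. Faster quantum and classical SDP approximations for quadratic binary optimization. Quantum, 2022. arXiv:1909.04613.
\bibitem[BSS12]{BSS12} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
\bibitem[CDST19]{CDST19} Y. Carmon, J. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.
\bibitem[JLL+20]{JLL20} A. Jambulapati, Y. T. Lee, J. Li, S. Padmanabhan, K. Tian. Positive semidefinite programming: mixed, parallel, and width-independent. STOC, 2020.
\bibitem[KL96]{KL96} P. Klein, H.-I. Lu. Efficient approximation algorithms for semidefinite programs arising from MAX CUT and COLORING. STOC, 1996.
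\bibitem[LLX15]{LLX15} Q. Lin, Z. Lu, L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. SIAM J. Optim., 2015. We follow the numbering of arXiv:1407.1296.
\bibitem[LP20]{LP20} Y. T. Lee, S. Padmanabhan. An $\tO(m/\eps^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. COLT, 2020. We follow the March 2019 version of arXiv:1903.01859.
\bibitem[LS13]{LS13} Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.
\bibitem[LS15]{LS15} Y. T. Lee, H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. FOCS, 2015.
\bibitem[LT76]{LT76} E. Lieb, W. Thirring. Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. Studies in Mathematical Physics, 1976.
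\bibitem[MMMO17]{MMMO17} S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
\bibitem[Nes98]{Nes98} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw., 1998.
\bibitem[Ope26]{Ope26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent; and Complex matrix multiplication below 2.258 and rectangular bounds. Preprints, github.com/openai/math, 2026.
\bibitem[RdA20]{RdA20} V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. SIAM J. Optim., 2020.
\bibitem[Ste81]{Ste81} C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 1981.
\bibitem[SZ26]{SZ26} Z. Song, R. Zhang. Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657, 2026.
\bibitem[TB93]{TB93} P. Tseng, D. Bertsekas. On the convergence of the exponential multiplier method for convex programming. Math. Program., 1993.
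\bibitem[VXXZ24]{VXXZ24} V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. SODA, 2024.
\end{thebibliography}

\appendix

\section{Basic Propositions and Proofs}\label{app:basic}

Both programs in \eqref{eq:sdp} are strictly feasible, so their optima are equal and attained. Since
$M_{ii}\ge0$, the constraint $y\ge0$ is redundant, and some primal optimum $X^*$ has unit diagonal. Fix
a dual optimum $y^*$ and let $S^*=Y^*-M\succeq0$. Then $\ip{S^*,X^*}=0$, and hence $S^*X^*=0$. By the
definition of $\kappa$,
\begin{equation}\label{eq:kappa}
\ip{S^*,X}\le\kappa\,\OPT\cdot\max_iX_{ii}\qquad\text{for all }X\succeq0.
\end{equation}
The first proposition says that a nearly optimal dual vector is close to $y^*$.

\begin{proposition}\label{prop:growth}
Let $b$ be dual feasible with $\one^\top b=(1+g)\OPT$. For every $s\in(0,1]$,
\[
\norm{b-y^*}_1\le2\big(g/s+\min\{1,s\kappa\}\big)\OPT.
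\]
\end{proposition}
\begin{proof}
Let $p=\sum_i(b_i-y_i^*)_+$. As $\one^\top(b-y^*)\ge0$, we have $\norm{b-y^*}_1\le2p$. Clearly
$p\le\one^\top b\le(g/s+1)\OPT$. Next, let $E$ be the diagonal $0/1$ matrix marking the indices with
$b_i>y^*_i$, and let $X=(I-sE)X^*(I-sE)$. By $S^*X^*=0$ and \eqref{eq:kappa},
\[
0\le\ip{B-M,X}=\ip{B-Y^*,X}+s^2\ip{S^*,EX^*E}\le g\,\OPT-(2s-s^2)p+s^2\kappa\,\OPT .
\]
Since $2s-s^2\ge s$, this gives $p\le(g/s+s\kappa)\OPT$.
\end{proof}

The second proposition repairs the diagonal of a primal candidate.

\begin{proposition}\label{prop:round}
Let $\bar X\succeq0$ satisfy $|\bar X_{ii}-1|\le\sigma<1$ for all $i$. The matrices $\bar X/(1+\sigma)$ and
$(\bar X_{ih}/\sqrt{\bar X_{ii}\bar X_{hh}})_{i,h}$ are feasible, and the better one, $X$, satisfies
\[
\OPT-\ip{M,X}\le2\ip{S^*,\bar X}+2\min\{\sigma,\kappa\sigma^2\}\,\OPT .
\]
\end{proposition}
\begin{proof}
Feasibility is clear. For any $X$ we have $\OPT-\ip{M,X}=\sum_iy_i^*(1-X_{ii})+\ip{S^*,X}$. For the first
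matrix this is at most $2\sigma\OPT+\ip{S^*,\bar X}$. The second matrix has unit diagonal and equals
$(I+E)\bar X(I+E)\preceq2\bar X+2E\bar XE$, where $E=\diag(\bar X_{ii}^{-1/2}-1)$. Now use
\eqref{eq:kappa} and $(E\bar XE)_{ii}=(1-\bar X_{ii}^{1/2})^2\le\sigma^2$.
\end{proof}

For $S,W\succ0$, define the barrier $\Phi$ and two related matrices by
\[
R=W^{1/2}S^{-1}W^{1/2},\qquad\Phi(S,W)=\tfrac1q\tr R^q,\qquad\Sigma=W^{1/2}R^{q-1}W^{1/2}.
\]
Note that $q\Phi(S,W)=\tr(\Sigma S^{-1})$.

\begin{proposition}\label{prop:barrier}
Let $S,W\succ0$.
\begin{enumerate}
\item[(i)] If $\Delta\succeq0$ and $S'\succeq S+2\Delta$, then $\Phi(S',W+\Delta)\le\Phi(S,W)+\eps$.
\item[(ii)] If $H$ is symmetric and $S+qH\succ0$, then $S+H\succ0$ and
$q\Phi(S+H,W)\le\tr\big(\Sigma(S+qH)^{-1}\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The eigenvalues $\lambda_j$ of $R$ are the min-max values of the quotient $v^\top Wv/v^\top Sv$. For
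every $v\neq0$,
\[
\frac{v^\top(W+\Delta)v}{v^\top S'v}\le\max\Big\{\frac{v^\top Wv}{v^\top Sv},\frac12\Big\}.
\]
So the new $j$th eigenvalue is at most $\max\{\lambda_j,1/2\}$, and $\Phi$ grows by at most
$n2^{-q}\le\eps$.

(ii) The matrix $S+H$ is a convex combination of $S$ and $S+qH$, so it is positive definite. Put
$E=R^{1/2}W^{-1/2}HW^{-1/2}R^{1/2}$. For $s\in\{1,q\}$ we have $I+sE\succ0$ and
\[
W^{1/2}(S+sH)^{-1}W^{1/2}=R^{1/2}(I+sE)^{-1}R^{1/2}.
\]
The Lieb--Thirring inequality~\cite{LT76} states that $\tr(R^{1/2}QR^{1/2})^q\le\tr(R^qQ^q)$ for
$R,Q\succeq0$ and $q\ge1$. Bernoulli's inequality, applied to each eigenvalue of $E$, gives
$(I+E)^{-q}\preceq(I+qE)^{-1}$. Therefore
\[
q\Phi(S+H,W)\le\tr\big(R^q(I+E)^{-q}\big)\le\tr\big(R^q(I+qE)^{-1}\big)=\tr\big(\Sigma(S+qH)^{-1}\big).\qedhere
\]
\end{proof}

\section{Analysis of the Algorithm}\label{app:analysis}

Call $b$ \emph{admissible} if $B\succeq M$, $\one^\top b\le n^2$, and $b_i\ge1/N$ for all $i$. The main
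step is the following guarantee for \textsc{Refine}.

\begin{theorem}\label{thm:refine}
Let $b$ be admissible and $16\Theta\le T\le1/(64\eps)$. Run Algorithm~\ref{alg:refine} with the solver
of Appendix~\ref{app:solver}. There is an event $\mathcal G$ of probability at least $1-N^{-5}$ such that:
\begin{enumerate}
\item[(a)] on $\mathcal G$, the vector $y'$ is dual feasible, $y'\ge\one/N$, and $|\bar X_{ii}-1|\le\Theta/T$ for all $i$;
\item[(b)] $\displaystyle\E\Big[\ind_{\mathcal G}\cdot\big(\one^\top y'-\OPT+\ip{S^*,\bar X}\big)\Big]
\le\frac{2\Theta}{T}\norm{b-y^*}_1+15\eps\,\one^\top b$.
\end{enumerate}
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:refine}.}
Let $D=\norm{b-y^*}_1\le2n^2$. The following invariants hold throughout:
\begin{equation}\label{eq:inv}
c\ge\eps b\ge N^{-2}\one,\qquad w\ge4qc,\qquad y+qb\le2w/\eps .
\end{equation}
The first two are immediate. For the third, initially $y+qb=(2+\frac1{4\eps})w$. A reset changes $y$ by
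twice the change of $w$. The last line of the loop increases $y$ by at most $(1+3\eps)(b+\tilde z)$, and
it increases $w$ by $\eps(b+\tilde z)$.

A superscript $(t)$ refers to the end of iteration $t$, with $t=0$ for the initial state. Let
$S^{(t)}=Y^{(t)}-tM$ and $X^{(t)}=U_tU_t^\top$, and define
\[
\theta^{(t)}=\sum_{s=1}^t(x^{(s)}-\one),\qquad
K^{(t)}=\sum_i\Big(z_i^{(t)}-c_i^{(t)}\ln\frac{z_i^{(t)}}{c_i^{(t)}}\Big).
\]
Since $\ln a\le\min\{a-1,a/2\}$, the $i$th term of $K$ is at least $\max\{c_i,z_i/2\}$. When
$S^{(t)}\succ0$, our potential is
\[
\Psi_t=\big(\one^\top y^{(t)}-t\,\OPT\big)+\Phi(S^{(t)},W^{(t)})+K^{(t)}
+\sum_{s=1}^t\ip{S^*,X^{(s)}}+\ip{b-y^*,\theta^{(t)}}+\Theta D .
\]
We first show that $K$ controls the accumulated violations $\theta$ from both sides.

\begin{lemma}\label{lem:theta}
We have $\norm{\theta^{(t)}}_\infty\le\Theta+11q\log_2(2^{-q}K^{(t)})$. If $S^{(t)}\succ0$, then
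\begin{equation}\label{eq:lower}
\Psi_t\ge\big(\one^\top y^{(t)}-t\,\OPT\big)+\Phi(S^{(t)},W^{(t)})+\tfrac12K^{(t)}+\sum_{s=1}^t\ip{S^*,X^{(s)}},
\end{equation}
and the four terms on the right are nonnegative.
\end{lemma}
\begin{proof}
Fix $i$ and drop the superscript. An update adds $x_i-1\ge-1$ to both $\theta_i$ and $\ln(z_i/c_i)$. So
$\ln(z_i/c_i)\ge-10q-1\ge-11q$ at all times, and a reset raises it by an amount in $[0,11q]$. If $i$ has
been reset $j$ times, it follows that
\[
-11q(j+1)\le\theta_i\le\ln(z_i/c_i).
\]
Now $2^jN^{-2}\le c_i\le K$ and $z_i\le2K$. Hence both $j+1$ and $\ln(z_i/c_i)$ are at most
$\log_2(2N^2K)\le2q+\log_2(2^{-q}K)$. This proves the first claim.

Using $\log_2a\le a$, we obtain
\[
|\ip{b-y^*,\theta}|\le\Theta D+22qn^2\,2^{-q}K\le\Theta D+K/2,
\]
which gives \eqref{eq:lower}. The first term there is nonnegative because $y^{(0)}\ge0$, and because
$y^{(t)}/t$ is dual feasible for $t\ge1$. The other three are clearly nonnegative.
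\end{proof}

Call the state at time $t$ \emph{regular} if $S^{(t)}\succ0$ and $\Psi_t\le2^q/q$. By
Lemma~\ref{lem:theta}, a regular state satisfies
\begin{equation}\label{eq:regular}
S^{(t)}\succeq W^{(t)}/2,\qquad K^{(t)}\le2^q,\qquad\norm{\theta^{(t)}}_\infty\le\Theta .
\end{equation}

Consider an iteration $t$ that starts from a regular state, and condition on the past. A reset of $i$
lowers the $i$th term of $K$ from more than $10qc_i$ to $2c_i$, and raises $y_i$ by $8qc_i$. So the resets
do not increase $\one^\top y+K$. Together they add some $\Delta\succeq0$ to $W$ and $2\Delta$ to the slack.
By Proposition~\ref{prop:barrier}(i),
\begin{equation}\label{eq:reset}
\text{the resets increase the potential by at most }\eps .
\end{equation}
From now on $c,z,w,y,S,A,\Sigma$ denote the values just after the resets. We still have
$S\succeq W/2$. Since $B\succeq M$ and $qC\preceq W/4$, we get
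\begin{equation}\label{eq:A}
A\succeq S-W/4\succeq W/4 .
\end{equation}
Thus \eqref{eq:inner} is strongly convex and has a unique minimizer $U^\circ$. For any
$U\in\R^{n\times k}$, let $x_i(U)=\norm{u_i}^2$ and
\begin{gather*}
z_i^+(U)=z_ie^{x_i(U)-1},\qquad \tilde z_i(U)=z_i^+(U)\big(1+2x_i(U)/k\big),\\
H(U)=B-C+\widetilde Z(U)-M,\qquad\Lambda(U)=\ip{B-C+Z^+(U)-M,\ UU^\top}.
\end{gather*}
The next lemma says that, on average, the inflated step lowers the true barrier by at least the amount
$\Lambda$ that the sketch predicts for the uninflated step.

\begin{lemma}\label{lem:stein}
The random variable $\xi=\Phi(S+H(U^\circ),W)-\Phi(S,W)+\Lambda(U^\circ)$ is well defined and satisfies
$\E\,\xi\le0$.
\end{lemma}
\begin{proof}
In this proof all quantities are evaluated at $U=U^\circ$. We have $S+qH=A+q\widetilde Z\succ0$, so
$S+H\succ0$ by Proposition~\ref{prop:barrier}(ii). The optimality condition for \eqref{eq:inner} is
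\begin{equation}\label{eq:opt}
(A+qZ^+)U=V .
\end{equation}
The Jacobian of the left side, as a function of $U$, is the $nk\times nk$ matrix
\[
J=A\otimes I_k+q\bigoplus_{i}z_i^+\big(I_k+2u_iu_i^\top\big)\ \succeq\ A\otimes I_k .
\]
By the inverse function theorem, $U^\circ$ is a smooth function of $V$ with Jacobian $J^{-1}$. This
Jacobian is bounded, so all the expectations below are finite.

Since $V=W^{1/2}R^{(q-1)/2}G$, the columns of $V$ are independent with law $\mathcal N(0,\Sigma/k)$.
Stein's identity~\cite{Ste81} states that $\E\ip{v,h(v)}=\E\tr(\Sigma'\nabla h(v))$ for
$v\sim\mathcal N(0,\Sigma')$ and any smooth Lipschitz map $h$. Write $[\cdot]_a$ for the $n\times n$
principal submatrix that belongs to column $a$. Then
\[
\E\ip{V,U}=\E\tr\Big(\Sigma\cdot\frac1k\sum_{a=1}^k[J^{-1}]_a\Big).
\]
We have $[J]_a=A+q\diag\big(z_i^+(1+2u_{ia}^2)\big)$. The average of these blocks is therefore exactly
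$\bar J=A+q\widetilde Z=S+qH$.

For all vectors $f,h\in\R^{nk}$ we have $f^\top J^{-1}f\ge2f^\top h-h^\top Jh$. Fix $v\in\R^n$, put
$p=\bar J^{-1}v$, and take $f=v\otimes e_a$ and $h=p\otimes e_a$. Averaging over $a$ gives
\[
\frac1k\sum_av^\top[J^{-1}]_av\ge2v^\top p-p^\top\bar Jp=v^\top\bar J^{-1}v .
\]
Together with Proposition~\ref{prop:barrier}(ii), this shows that
\[
q\,\E\,\Phi(S+H,W)\le\E\tr(\Sigma\bar J^{-1})\le\E\ip{V,U}.
\]
Moreover $q\Phi(S,W)=\E\ip{V,S^{-1}V}$, and \eqref{eq:opt} gives $q\Lambda=\ip{V,U}-\ip{U,SU}$. Hence
\[
q\,\E\,\xi\le\E\big[2\ip{V,U}-\ip{U,SU}-\ip{V,S^{-1}V}\big]=-\E\norm{S^{1/2}U-S^{-1/2}V}_F^2\le0.\qedhere
\]
\end{proof}

Call a matrix $U$ \emph{accurate} if $|\Lambda(U)-\Lambda(U^\circ)|\le\eps$ and
$|\tilde z_i(U)-\tilde z_i(U^\circ)|\le\eps b_i$ for all $i$. Lemma~\ref{lem:solver} shows that, from a
regular state, the computed $U_t$ is accurate with probability at least $1-N^{-6}$.

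\begin{lemma}\label{lem:step}
If the state at time $t-1$ is regular and $U_t$ is accurate, then $S^{(t)}\succ0$ and
\begin{equation}\label{eq:step}
0\le\Big(1-\frac1{2T}\Big)\Psi_t\le\Psi_{t-1}+\xi+6\eps\,\one^\top b .
\end{equation}
\end{lemma}
\begin{proof}
Here $x,z^+,\tilde z$ are evaluated at $U_t$. We bound the change of each part of the potential after
the resets.

\emph{The barrier.} Let $\Delta=\eps(B+\widetilde Z)$. Then $W^{(t)}=W+\Delta$, and by accuracy
\[
S^{(t)}=S+H(U_t)+\eps B+2\Delta\succeq S+H(U^\circ)+2\Delta\succ0 .
\]
By Proposition~\ref{prop:barrier}(i) and accuracy, $\Phi$ grows by at most $\xi-\Lambda(U_t)+2\eps$.

\emph{The dual value.} Since $\eps\le1/k$ and $k\ge4$,
\[
(1+2\eps)(1+2x_i/k)-1\le(2+3x_i)/k\le8/k+(x_i-2)_+ .
\]
So $\one^\top y-t\,\OPT$ grows by at most
\[
\one^\top(b-y^*-c+z^+)+3\eps\one^\top b+\tfrac8k\one^\top z^++\textstyle\sum_iz_i^+(x_i-2)_+ .
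\]

\emph{The weights.} We have $z_i^+-z_i=z_i^+(1-e^{1-x_i})\le z_i^+\min\{x_i-1,1\}$. So $K$ grows by
\[
\one^\top(z^+-z)-\ip{c,x-\one}\le\ip{z^+-c,x-\one}-\textstyle\sum_iz_i^+(x_i-2)_+ .
\]

\emph{The remaining terms} grow by exactly $\ip{S^*,X^{(t)}}+\ip{b-y^*,x-\one}$.

Add these four bounds and \eqref{eq:reset}, and substitute
$\Lambda(U_t)=\ip{S^*,X^{(t)}}+\ip{b-y^*-c+z^+,x}$. After cancellation,
\[
\Psi_t\le\Psi_{t-1}+\xi+3\eps+3\eps\one^\top b+\tfrac8k\one^\top z^+ .
\]
By Lemma~\ref{lem:theta}, $\Psi_t\ge0$ and $\one^\top z^+\le2K^{(t)}\le4\Psi_t$. The claim follows because
$k=64T$ and $\one^\top b\ge\OPT\ge1$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:refine}.

\begin{proof}
Since $S^{(0)}=2W^{(0)}$, we have
$\Psi_0\le(8q+2)\eps\one^\top b+\Theta D\le T\eps\one^\top b+\Theta D\le N^3$. So the initial state is regular.
Let $\mathcal E_t$ be the event that each of the iterations $1,\dots,t$ starts from a regular state and
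computes an accurate matrix.

The exact minimizer $U^\circ$ is always accurate. Applying Lemma~\ref{lem:step} to it shows that the
right side of \eqref{eq:step} is nonnegative for every $G$, whether or not the solver succeeds. We may
therefore take expectations in \eqref{eq:step} and apply Lemma~\ref{lem:stein}, which gives
\[
\Big(1-\frac1{2T}\Big)\E[\ind_{\mathcal E_t}\Psi_t]\le\E[\ind_{\mathcal E_{t-1}}\Psi_{t-1}]+6\eps\one^\top b .
\]
As $(1-\frac1{2T})^{T}\ge\frac12$, it follows for all $t\le T$ that
\begin{equation}\label{eq:mean}
\E[\ind_{\mathcal E_t}\Psi_t]\le2\Theta D+14T\eps\one^\top b\le N^3 .
\end{equation}
By Markov's inequality, the probability that $\mathcal E_t$ holds and state $t$ is not regular is at most
$qN^32^{-q}\le N^{-6}$. Let $\mathcal G$ be the event that $\mathcal E_T$ holds and state $T$ is regular. A
union bound over irregular states and solver failures gives $\Pr[\mathcal G]\ge1-2TN^{-6}\ge1-N^{-5}$.

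On $\mathcal G$ we have $Y^{(T)}/T\succ M$, and $\bar X_{ii}-1=\theta_i^{(T)}/T$. So (a) follows from
\eqref{eq:regular}. By \eqref{eq:lower}, on $\mathcal G$ we also have
$\one^\top y'-\OPT+\ip{S^*,\bar X}\le\Psi_T/T+\eps$. Now (b) follows from \eqref{eq:mean}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Say that a call to \textsc{Refine} \emph{succeeds} if its event $\mathcal G$ holds. The vector $n\one$ is
admissible. As long as all calls succeed, $b$ stays admissible and every $X$ is feasible, so a returned
pair is correct. There are at most $q^2\log_2N\le N^2$ calls, so all of them succeed except with
probability $N^{-3}$.

Consider the first value of $T$ with $T\ge2000\Theta\tau$. It satisfies $T\le4000\Theta\tau\le1/(64\eps)$ by
\eqref{eq:params}, so it lies within the range of the loop. Put $\sigma=\Theta/T$ and
$\beta=\min\{\sigma,\kappa\sigma^2\}$. The definition of $\tau$ gives $\beta\le\delta/2000$.

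For one call, write $\one^\top b=(1+g)\OPT$ and $e=(\one^\top y'-\OPT+\ip{S^*,\bar X})/\OPT$.
Theorem~\ref{thm:refine}(b) and Proposition~\ref{prop:growth} with $s=16\sigma$ give
\[
\E[\ind_{\mathcal G}\,e]\le4\sigma\Big(\frac g{16\sigma}+\min\{1,16\sigma\kappa\}\Big)+15\eps(1+g)
\le\frac g2+64\beta+15\eps .
\]
After a successful call, the next value of $g$ is at most $e$.

Split the $q^2$ calls for this $T$ into $q$ groups of $q$ calls. For the analysis, imagine that the calls
continue after the stopping test is met. Condition on a successful history before a group. At that
point $g\le n^2$. Iterating the last inequality shows that the final $e$ of the group satisfies
\[
\E[\ind_{\text{all calls in the group succeed}}\cdot e]\le2^{-q}n^2+128\beta+30\eps\le128\beta+31\eps .
\]
So with probability at least $1/2$, either a call fails or $e\le256\beta+62\eps$. In the second case
Proposition~\ref{prop:round} gives
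\[
\one^\top b-\ip{M,X}\le(2e+2\beta)\OPT\le(514\beta+124\eps)\OPT\le\tfrac\delta2\,\one^\top b ,
\]
and the stopping test is met. Hence the algorithm returns a correct pair at this value of $T$ or
earlier, except with probability $N^{-3}+2^{-q}\le1/n$.

The values of $T$ double, so there are $O(q^2\Theta\tau)=O(\tau q^4)$ iterations in total, each with
$k=\tO(\tau)$. The factor of $X$ is a row rescaling of $[U_1,\dots,U_T]$ and has $Tk=\tO(\tau^2)$ columns.
Evaluating the two primal candidates takes $2T$ products of $M$ with an $n\times k$ block, which is
dominated by the cost of the call. Parts (a), (b) and (c) now follow from Lemma~\ref{lem:solver}, since
$\eps^{-1/2}=\tO(\delta^{-1/2})$. \qed

\section{Implementing an Iteration}\label{app:solver}

We use accelerated proximal coordinate descent in the following form.

\begin{fact}[{\cite[Theorem 1 and Algorithm 2]{LLX15}}]\label{fact:apcg}
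Let $\mathcal F(u)=f(u)+\sum_{i=1}^\nu\psi_i(u_i)$, where $u$ has $\nu$ Euclidean blocks and each $\psi_i$ is
closed, convex and finite at $0$. Suppose that $\nabla_if$ is $L_i$-Lipschitz in block $i$, and that $f$ is
$\mu$-strongly convex in the norm $\norm u_L^2=\sum_iL_i\norm{u_i}^2$, with $0<\mu<1$. Let $u^\circ$ be the
minimizer and $a=\sqrt\mu/\nu$. There is a method that maintains a pair $(u,u')$, initially $(0,0)$, such
that after $s$ steps
\[
\E\,\mathcal F(u)-\mathcal F(u^\circ)\le(1-a)^s\big(\mathcal F(0)-\mathcal F(u^\circ)+\tfrac\mu2\norm{u^\circ}_L^2\big).
\]
A step multiplies the pair by $\Gamma=\frac1{1+a}\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$
and then corrects one uniformly random block $i$ of both vectors. The correction uses only that block
of the pair, the partial gradient $\nabla_if\big(\frac{u+au'}{1+a}\big)$, and one proximal map of $\psi_i$.
\end{fact}

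\begin{lemma}\label{lem:solver}
From a regular state, with probability at least $1-N^{-6}$, an accurate matrix can be computed in
$\tO(\eps^{-1/2})$ passes of width $k$. A pass takes $\tO(mk)$ time. For $k\le n^{1+o(1)}$ it can also be
done in time $\tO\big(n^{2+o(1)}\min\{1+k/n^\alpha,\ k^{\omega-2}\}\big)$. If $M\succeq0$, each pass can be
replaced by one product of $M$ with an $n\times k$ block and $\tO(nk)$ further work of depth $\tO(1)$.
\end{lemma}
\begin{proof}
We say that a quantity is \emph{polynomial} if it is at most $N^{O(1)}$, with an absolute constant in
the exponent. Recall that $2^q$ is polynomial.

\emph{The precision required.}
By \eqref{eq:lower}, and because resets do not increase $\one^\top y+K$, both $\one^\top y$ and $K$ are
polynomial. Also $y_i\ge S_{ii}\ge w_i/2\ge N^{-2}$. Using \eqref{eq:A}, we see that the vectors $y,w,c,z$
and the matrices $S^{\pm1},A^{\pm1},W^{\pm1}$ have polynomial norm. So do the matrices
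$(WS^{-1})^j=W^{1/2}R^jW^{-1/2}$ for $j\le q$, because $\norm R\le2$.

By Markov's inequality, $\norm G_F^2\le N^8$ except with probability $N^{-7}$. Assume this bound, so that
$\norm V_F$ is polynomial. Equation \eqref{eq:opt} gives
\[
\ip{U^\circ,AU^\circ}+q\textstyle\sum_iz_i^+(U^\circ)\,x_i(U^\circ)=\ip{V,U^\circ}.
\]
Hence $\norm{U^\circ}_F$ is polynomial, and so is $z_i^+(U^\circ)\le\max\{z_i,\ z_i^+(U^\circ)x_i(U^\circ)\}$.
Within distance $1/(2\norm{U^\circ}_F+1)$ of $U^\circ$, each $x_i(U)$ changes by at most $1$. On this ball
$z^+$ stays polynomial, so $\tilde z$ and $\Lambda$ have polynomial Lipschitz constants. Since
$\eps b_i\ge N^{-2}$, there is an absolute constant $c_0$ such that every $U$ with
$\norm{U-U^\circ}_F\le N^{-c_0}$ is accurate.

Let $\zeta=N^{-c_1}$ for a sufficiently large absolute constant $c_1$. We compute $V$ by solving $(q-1)/2$
linear systems in $S$, each with $k$ right-hand sides and to Frobenius error $\zeta$. The error in $V$ is
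then at most $\zeta N^{O(1)}$. The minimizer of \eqref{eq:inner} is $\norm{A^{-1}}$-Lipschitz in $V$, so it
moves by at most $\zeta N^{O(1)}$.

\emph{Exact proximal maps.}
The penalty on row $i$ is $qz_i\psi(\norm{u_i})$, where $\psi(r)=e^{r^2-1}$. Replace $\psi'$ by its piecewise
linear interpolant on the grid $\zeta\mathbb Z_{\ge0}$. Also restrict $\norm{u_i}$ to $[0,r_{\max}]$, where
$r_{\max}$ is a polynomial upper bound on $\norm{U^\circ}_F+1$. The new penalty is convex. At $U^\circ$ its
gradient differs from the old one by at most $q z_i\zeta\,\psi''(\norm{u_i^\circ}+\zeta)\le\zeta N^{O(1)}$. By
strong convexity, the minimizer moves by at most $\zeta N^{O(1)}$. The proximal map of the new penalty is
radial. It is found exactly by a binary search over the grid and one linear equation, in time
$O(k+\log N)$.

\emph{The number of steps.}
We now have $(q+1)/2$ problems of the form in Fact~\ref{fact:apcg}, with the rows as blocks. In each,
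$f(U)=\ip{U,QU}-2\ip{V',U}$ for some $V'$ and some $Q\in\{S,A\}$. The linear systems have no penalty.
Since $M_{ii}\ge0$, \eqref{eq:inv} and \eqref{eq:A} give
\[
Q_{ii}\le y_i+qb_i\le2w_i/\eps,\qquad Q\succeq W/4 .
\]
So we may take $L_i=4w_i/\eps$ and $\mu=\eps/8$. The initial error in Fact~\ref{fact:apcg} is polynomial.
By Markov's inequality and strong convexity, $O(n\eps^{-1/2}\log N)$ steps reach distance $\zeta$ from the
minimizer, except with probability $N^{-10}$. If all runs succeed, the final matrix is within
$\zeta N^{O(1)}\le N^{-c_0}$ of $U^\circ$.

\emph{The cost of a pass.}
As in \cite{LS13,LLX15}, after $s$ steps we store $\Gamma^{-s}$ times the pair, as one matrix
$F\in\R^{n\times2k}$. The matrix $Q$ is a diagonal matrix minus a multiple of $M$. So a step with index $i$
reads row $i$ of $MF$, does $O(k+\log N)$ other work, and changes only row $i$ of $F$. Except with
probability $N^{-10}$, no index is drawn more than $O(\log N)$ times in any pass. A pass then takes
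$\tO(mk)$ time. The failure probabilities in this proof add up to less than $N^{-6}$.

For the dense bound, draw the indices $i_1,\dots,i_n$ of a pass in advance, and compute $MF$ at the start
of the pass. Let $d_s\in\R^{2k}$ be the change made in step $s$. Step $s$ needs row $i_s$ of the initial
product, plus $\sum_{s'<s}M_{i_si_{s'}}d_{s'}$. We pad the pass with idle steps to a power of two and
compute these sums recursively. To execute an interval of $2\ell$ steps, first execute its first half.
Then add the contribution of that half to the sums of the second half, which is one product of an
$\ell\times\ell$ matrix with an $\ell\times2k$ matrix. Then execute the second half.

Let $\MM(\ell)$ be the cost of such a product. There are $O(\log n)$ values of $\ell\le n$, and each
contributes $O(n/\ell)\cdot\MM(\ell)$. Splitting the columns into groups of $\lceil\ell^\alpha\rceil$ gives
\[
(n/\ell)\MM(\ell)\le n^{1+o(1)}(\ell+k\ell^{1-\alpha})\le n^{2+o(1)}(1+k/n^\alpha).
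\]
Splitting into square blocks of side $\min\{\ell,k\}$ gives
\[
(n/\ell)\MM(\ell)\le n^{1+o(1)}\max\{\ell k^{\omega-2},\ k^{\omega-1}\}\le n^{2+o(1)}k^{\omega-2}.
\]

\emph{The PSD case.}
If $M\succeq0$, then $W/4\preceq Q\preceq Y+qB\preceq2W/\eps$. Apply Fact~\ref{fact:apcg} in the variable
$W^{1/2}U$ with a single block, taking $L_1=4/\eps$ and $\mu=\eps/8$. Now $O(\eps^{-1/2}\log N)$ steps suffice
for each problem. A step consists of one product of $M$ with an $n\times k$ block and $n$ independent
row-wise proximal maps.
\end{proof}

\end{document}
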